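# Nonlinear Robust SPR Synthesis for Convex Polynomial Families: One Filter State per Uncertain Parameter Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract:** A Hurwitz interval family of order ten or more need not have a common strictly positive real (SPR) numerator. We show that the obstruction disappears for nonlinear filters, with strict passivity in the role of the SPR property. Every compact convex $d$-dimensional family of monic Hurwitz polynomials of degree $n$ is made strictly passive by one numerator of degree $n$ whose coefficients are scheduled by a filter with $d\le n$ states. The filter has finite gain and attains every decay rate below that of the family. Nonlinearity and memory are both needed: for polytopes of cubics, the order of linear filters has no bound, and all memoryless filters of finite gain can fail. For compact convex families of monic polynomial matrices, $d$ states suffice whenever any causal filter succeeds, and this number is sharp for continuous time-invariant filters.

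**Keywords:** Robust Synthesis, Strict Positive Realness, Passivity, Interval Polynomials, Polytopic Polynomials, Nonlinear Filters, Concave Lyapunov Functions.

## 1. INTRODUCTION

Convergence proofs in adaptive identification and hyperstability arguments in control require an uncertain linear system to be strictly passive. One therefore passes its output through a filter, which must be chosen without knowing the system. For a family $K$ of Hurwitz polynomials of degree $n$, robust SPR synthesis asks for one polynomial $c$ of degree $n$ such that $c/a$ is SPR for all $a\in K$. The degree constraint is the difficult part. Anderson et al. [2] showed that a stable polytope always admits a rational filter, but their approximation argument does not bound its order in terms of $n$.

Wang and Yu [1] solved the equal-degree problem for segments and interval families with $n\le4$. They closed with a cubic example showing that polytopes behave differently, and left that case for further study. Segments were later settled in every order [3]. For interval families the answer is now known to be negative. Xu et al. [4,5] proved that every monic Hurwitz box of order $n\le9$ has a common numerator, and gave counterexamples for all $n\ge10$.

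The applications, however, use only a passivity inequality, and do not need the filter to be linear. This suggests asking whether every stable convex family admits *some* fixed filter whose order is bounded in terms of $n$.

We prove that it does. One state per uncertain parameter is enough, for every order and every stability margin. This covers the counterexamples of [4,5] and all stable polytopes. We also prove that no such theorem holds for linear filters, or for memoryless nonlinear filters of finite gain, even when $n=3$. For polynomial matrices, stability no longer guarantees a filter, and we find the exact worst-case order among the families that have one.

Several ideas come from earlier work. Landau [6] removed the SPR condition from output-error identification by an adjustable compensator; see also [7]. His passivity inequality carries an additive constant and controls the filtered error. Ours has no constant from rest and controls the plant state. Scheduling by a worst-case parameter, computed from finitely many running integrals, is the method of minimax adaptive control [8,9]. Our storage functions start from Willems' required supply [10]. Dasgupta et al. [11] used common SPR filters to obtain parameter-dependent Lyapunov functions on an enlarged state space. Our key step is to eliminate the filter states. This leaves a Lyapunov matrix on the original state space that is *concave* in the coefficients, and concavity makes the worst-case scheduling well posed.

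## 2. MAIN RESULTS

We identify a monic $r\times r$ polynomial matrix $a(s)=s^nI+\sum_{i<n}a_is^i$ with the real matrix $[a_0\ \cdots\ a_{n-1}]$, and use the trace inner product. Polynomials are the case $r=1$. Put
$$x=(y,y',\dots,y^{(n-1)}),\qquad v=y^{(n)},\qquad u_a=a(D)y=v+ax,$$
where $D=d/dt$. Then $\dot x=A_ax+Bu_a$, where $A_a$ is the block companion matrix and $A_a-A_b=B(b-a)$. A *free motion* of $a$ is a solution with $u_a=0$.

Throughout, $K$ is a nonempty compact convex set of such $a$. Let $L$ be the span of $K-K$, let $d=\dim L$, and let $\Pi$ be the orthogonal projection onto $L$. The letters $c,C$ denote positive constants.

A *signal* is a trajectory with $x(0)=0$ and $v$ piecewise continuous. A *history* is a signal on a finite interval $[0,T]$.

**Definition 1.** A *filter* is a causal map from signals to locally integrable outputs $h(t)\in\mathbb R^r$. It *passifies* $K$ if, for some $\varepsilon>0$,
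$$\int_0^Tu_a^Th\,dt\ \ge\ \varepsilon\int_0^T(|u_a|^2+|x|^2)\,dt\tag{1}$$
for all $a\in K$ and all histories.

**Definition 2.** A filter has *order* $k$ if it is given by
$$\dot z=f(z,x,v),\qquad z(0)=0\in\mathbb R^k,\qquad h=H(z,x,v),$$
with $f,H$ continuous, $f$ locally Lipschitz in $z$, and solutions defined for all time. It has *finite gain* if $|h|\le C(|x|+|v|)$.

The order counts the states needed in addition to $y,\dots,y^{(n)}$. A polynomial numerator of degree $n$ is thus a linear filter of order zero. For such a filter and a Hurwitz family, (1) is the usual robust SPR property.

Since $\frac d{dt}|x|^2\le C(|u_a|^2+|x|^2)$, every history satisfies
$$\int_0^T(|u_a|^2+|x|^2)\,dt\ge c|x(T)|^2.\tag{2}$$

The known equal-degree results are as follows. We do not use them in the proofs.

**Theorem 1** [3,4,5]. Every Hurwitz segment of monic polynomials has a common SPR numerator of the same degree. All monic Hurwitz interval families of order $n$ have one if and only if $n\le9$.

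The next three theorems are our results.

**Theorem 2.** Let $r=1$. Some filter passifies $K$ if and only if every member of $K$ is Hurwitz. In that case a finite-gain filter of order $d\le n$ does so.

More precisely, suppose that all roots lie in $\operatorname{Re}s<-\sigma<0$. There are a compact convex set $K_1\supset K$, a concave function $P$ from $K_1$ to the positive definite $n\times n$ matrices, and $\delta>0$, such that the following filter, with state $z\in L$, passifies $K$:
$$\begin{aligned}
\hat a&=\operatorname*{argmax}_{b\in K_1}\big\{\tfrac12x^TP(b)x-\langle b,z\rangle\big\},& g&=B^TP(\hat a)x,\\
\dot z&=-2\sigma z+\Pi(gx^T),& h&=g+\delta v.
\end{aligned}\tag{3}$$
Each $a\in K$ has a storage function $S_a(x,z)$ satisfying
$$c(|x|^2+|z|)\le S_a\le C(|x|^2+|z|),\tag{4}$$
$$\dot S_a\le-2\sigma S_a-\varepsilon(|u_a|^2+|x|^2)+u_a^Th\quad\text{a.e.}\tag{5}$$
The constants do not depend on $a$, and (5) holds from every initial state.

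**Theorem 3.** For every $k$ there is a Hurwitz polytope of monic cubic polynomials that is passified by

(a) no linear filter of order at most $k$, and

(b) no finite-gain filter of order zero, linear or not.

**Theorem 4.** Let $r$ be arbitrary.

(a) If any filter passifies $K$, then a finite-gain filter of order $d$ does.

(b) For every $d\ge1$ there is a family $K$ with $n=1$ and $r=d+2$, affinely parametrized by a $d$-dimensional box, that is passified by a filter of order $d$ and by no filter of lower order.

## 3. PROOFS OF MAIN RESULTS

Call $W:K\times\mathbb R^{rn}\to\mathbb R$ *admissible with rate* $\sigma$ if

1. $W(\cdot,x)$ is concave for each $x$;
2. $W(a,\cdot)$ is the square of a norm, and $c|x|^2\le W(a,x)\le C|x|^2$ uniformly in $a$;
3. $W(a,e^{tA_a}x)\le e^{-2\sigma t}W(a,x)$ for $t\ge0$.

Lemmas 1–3 produce admissible functions, and Lemmas 4–5 turn them into filters. Lemmas 6–8 give the lower bounds. Lemma 1 is essentially in [2]; we include its proof.

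**Lemma 1.** Let $r=1$, let $K$ be Hurwitz, and fix $a^*\in K$. There are a stable proper real rational function $F$ and $\gamma>0$ such that $\operatorname{Re}(Fa^*/a)(j\omega)\ge\gamma$ for all $a\in K$ and $\omega\in\mathbb R$.

**Proof:** Let $\psi_a(\omega)$ be the continuous argument of $(a/a^*)(j\omega)$ with $\psi_a(0)=0$. It is odd in $\omega$, jointly continuous on $K\times[-\infty,\infty]$, and zero at $\pm\infty$.

For fixed $\omega$, the values $(a/a^*)(j\omega)$ form a compact convex set that omits zero. Since $K$ is connected, the numbers $\psi_a(\omega)$ fill an interval of length less than $\pi$. Its midpoint $\phi(\omega)$ is continuous, odd, and zero at $\pm\infty$. By compactness, $\max|\phi-\psi_a|<\pi/2$.

Put $\zeta=(1-s)/(1+s)$. By Fejér's theorem, $\phi$ is uniformly approximable on the axis by $\operatorname{Im}p(\zeta)$ with $p$ a real polynomial. For a close approximation, $\operatorname{Re}(e^{p(\zeta)}a^*/a)$ has a positive lower bound. Take for $F$ a Taylor polynomial of $e^{p(\zeta)}$ in $\zeta$ of sufficiently high degree. ∎

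**Lemma 2.** Let $r=1$, and let all roots of all members of $K$ lie in $\operatorname{Re}s<-\sigma\le0$. Then there is an admissible $W$ with rate $\sigma$ that is quadratic in $x$.

**Proof:** First let $\sigma=0$. For $y$ in the Sobolev space $H^n(-\infty,0]$, put
$$J(a,y)=\int_{-\infty}^0\big(a(D)y\big)\big(Fa^*(D)y\big)\,dt,$$
where $F$ is given by Lemma 1 and acts causally. This is affine in $a$ and quadratic in $y$.

Continue $y$ to $t>0$ by the free motion of $a$. Then $u_a$ vanishes for $t>0$, so the integral may be taken over $\mathbb R$. Parseval's identity and the formula $x(0)=\int_{-\infty}^0e^{-tA_a}Bu_a\,dt$ give
$$J(a,y)\ge\gamma\|u_a\|_2^2\ge c|x(0)|^2.$$

Define $W(a,\xi)=\inf\{J(a,y):x(0)=\xi\}$. The infimum of a nonnegative quadratic form over the fibres of a linear surjection is a quadratic form, so $W$ is quadratic in $\xi$. A fixed linear right inverse of $y\mapsto x(0)$ gives the upper bound. The fibres do not depend on $a$, so $W(\cdot,\xi)$ is an infimum of affine functions and is concave. Appending a free motion and translating time leaves $J$ unchanged. Hence $W(a,\cdot)$ is nonincreasing along free motions of $a$.

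For general $\sigma$, apply this to the convex Hurwitz family $\tilde a(s)=a(s-\sigma)$, obtaining $\tilde W$. The state of $e^{\sigma t}y$ is $e^{\sigma t}Mx$, with $M$ invertible and independent of $a$. Take $W(a,x)=\tilde W(\tilde a,Mx)$. ∎

**Lemma 3.** For any $r$, if a filter passifies $K$, then there is an admissible $W$ with positive rate. In particular, every $A_a$, $a\in K$, is Hurwitz.

**Proof:** For a history $y$ with final state $x_y$, put
$$J(a,y)=\int_0^T\big(u_a^Th-\tfrac\varepsilon2|x|^2\big)dt.$$
This is affine in $a$, and $J(a,y)\ge c|x_y|^2$ by (1) and (2). Define
$$W(a,x)=\inf\Big(\sum_i|\lambda_i|\,J(a,y_i)^{1/2}\Big)^2,$$
where the infimum is over all finite representations $x=\sum_i\lambda_ix_{y_i}$.

Then $W(a,\cdot)^{1/2}$ is a norm and $W\ge c|x|^2$. Fixed histories reaching the vectors of a basis give $W\le C|x|^2$. The function $(t_i)\mapsto(\sum|\lambda_i|\sqrt{t_i})^2$ is concave on the nonnegative orthant, so $W$ is concave in $a$.

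Extend each $y_i$ by the free motion of $a$ for time $t$. By causality, $J(a,y_i)$ decreases by exactly $\frac\varepsilon2\int_0^t|e^{\tau A_a}x_{y_i}|^2d\tau$. The triangle inequalities in $\mathbb R^2$ and $L^2(0,t)$ give
$$W(a,x)\ge W(a,e^{tA_a}x)+\frac\varepsilon2\int_0^t|e^{\tau A_a}x|^2d\tau.$$
Together with $W\le C|x|^2$, this gives the rate $\varepsilon/(4C)$. ∎

**Lemma 4.** Let $W$ be admissible with rate $\sigma'>\sigma>0$. There are a compact convex neighbourhood $K_1$ of $K$ in its affine hull, a number $\mu>0$, and a continuous function $V$ on $K_1\times\mathbb R^{rn}$ with the following properties.

(i) $V(b,\lambda x)=\lambda^2V(b,x)$ and $c|x|^2\le V\le C|x|^2$.

(ii) $V(b,x)+\mu|b|^2|x|^2$ is concave in $b$.

(iii) $G=\nabla_xV$ exists and is continuous, with $|G|\le C|x|$ and $|G(b,x)-G(b',x)|\le C|b-b'||x|$.

(iv) $G(b,x)^TA_bx\le-2\sigma V(b,x)-\mu|x|^2$.

If $W$ is quadratic in $x$, so is $V$.

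**Proof:** Take $a^*$ in the relative interior of $K$. For small $\eta>0$ put
$$K_1=a^*+(1+\eta)(K-a^*),\qquad\kappa(b)=a^*+\frac{b-a^*}{1+2\eta}.$$
Let $\rho$ be a smooth probability density supported on the matrices $M$ with $|M-I|\le\eta$. Define
$$V(b,x)=\int W(\kappa(b),Mx)\rho(M)\,dM-\eta|b|^2|x|^2.$$
For small $\eta$ and $\mu\le\eta$, properties (i), (ii) and the last assertion are immediate.

The set $\kappa(K_1)$ is compact in the relative interior of $K$. By concavity, $W(\kappa(\cdot),\xi)$ is therefore Lipschitz with constant $C_\eta|\xi|^2$. For $x\ne0$, the image of $\rho$ under $M\mapsto Mx$ has a density that is jointly smooth in $(x,\xi)$, with support bounded locally uniformly in $x$. Differentiating this density gives (iii) on the unit sphere, and homogeneity gives it everywhere.

Since $W(a,\cdot)$ is a squared norm,
$$|W(a,\xi)-W(a,\xi')|\le C(|\xi|+|\xi'|)|\xi-\xi'|.$$
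If $\dot x=A_bx$, then $\xi=Mx$ satisfies $\dot\xi=A_{\kappa(b)}\xi+O(\eta)|\xi|$. Hence
$$G^TA_bx\le-2\sigma'V+O(\eta)|x|^2,$$
with a constant independent of $\eta$. Taking $\eta$ and then $\mu$ small gives (iv). ∎

**Lemma 5.** Let $V$ be as in Lemma 4. In (3), replace $\frac12x^TP(b)x$ by $V(b,x)$ and put $g=B^TG(\hat a,x)$. For small $\delta>0$ this is a finite-gain filter of order $d$ that satisfies (4) and (5) and passifies $K$.

**Proof:** For $x\ne0$ the maximizer is unique by (ii), and hence continuous in $(x,z)$. For $x=0$ every maximizer gives $g=0$. Since $|g|\le C|x|$, the function $g$ is continuous everywhere and the filter has finite gain. Strong concavity gives
$$|\hat a(x,z)-\hat a(x,z')|\le\frac{|z-z'|}{2\mu|x|^2}.$$
By (iii), $gx^T$ is therefore globally Lipschitz in $z$, uniformly in $x$. Thus the filter meets Definition 2.

Define
$$S_a(x,z)=\max_{b\in K_1}\{V(b,x)+\langle a-b,z\rangle\}.$$
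Its maximizers are those in (3), whatever $a$ is. The choice $b=a$ gives $S_a\ge c|x|^2$. For $z\neq0$, the choice $b=a-cz/|z|$ lies in $K_1$ when $c$ is small, and gives $S_a\ge c|z|$. The upper bound in (4) is clear.

The function $S_a$ is locally Lipschitz. Fix a time at which $x$, $z$ and $S_a$ are differentiable along the trajectory, and freeze a maximizer $b$ at that time. The function $V(b,x)+\langle a-b,z\rangle$ touches $S_a$ from below there, so their time derivatives agree. Using $\dot x=A_bx+B(u_a+(b-a)x)$ and $a-b\in L$, we obtain
$$\begin{aligned}
\dot S_a&=G(b,x)^TA_bx+g^T\big(u_a+(b-a)x\big)-2\sigma\langle a-b,z\rangle+g^T(a-b)x\\
&\le-2\sigma S_a-\mu|x|^2+u_a^Tg.
\end{aligned}$$
Finally, $u_a^Tv=|u_a|^2-u_a^Tax\ge\frac12|u_a|^2-\frac12|a|^2|x|^2$. If $\delta\max_K|a|^2\le\mu$, then (5) holds with $\varepsilon=\frac12\min(\delta,\mu)$. Integrating from rest gives (1). ∎

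For Theorem 3, consider
$$\begin{aligned}q_1&=(s+2)(s^2+1),&q_2&=(s+2)(s^2+2),\\ q_3&=(s+1)(s^2+2),&q_4&=(s+1)(s^2+3).\end{aligned}$$
Each has the form $s^3+ps^2+\tau s+p\tau$, and the values of $p$ and $\tau$ are oppositely ordered. By Chebyshev's sum inequality, every convex combination satisfies $a_0\le a_1a_2$. Its coefficients are positive, so its roots lie in $\operatorname{Re}s\le0$.

Let $Z_\eta$ be the sum of $\operatorname{conv}\{q_i\}$ and the coefficient cube $[-\eta^4,\eta^4]^3$. This enlargement moves roots by $O(\eta^{4/3})$. Hence
$$K_\eta=\{a(s+\eta):a\in Z_\eta\}$$
is a Hurwitz polytope for small $\eta>0$.

**Lemma 6.** For each $k$ and all sufficiently small $\eta$, no linear filter of order at most $k$ passifies $K_\eta$.

**Proof:** Suppose that such filters exist for a sequence $\eta\to0$. Write the transfer function from $y$ to $h$ as $f_1/f_2$. Then $f_1/(f_2a)$ is nonzero and positive real for each $a\in K_\eta$. The polynomials $f_1(s)f_2(-s)$ have degree at most $2k+3$. After normalization, a subsequence converges to a polynomial $m\ne0$ with
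$$\operatorname{Re}\big[m(j\omega)\overline{q_i(j\omega)}\big]\ge0\qquad(\omega\in\mathbb R,\ 1\le i\le4).$$
For $1<\omega^2<2$, the cases $i=1,2$ force $\operatorname{Re}[m(j\omega)(2-j\omega)]=0$. For $2<\omega^2<3$, the cases $i=3,4$ force $\operatorname{Re}[m(j\omega)(1-j\omega)]=0$. Both expressions are polynomials in $\omega$, so both vanish identically. This gives $m=0$, a contradiction. ∎

**Lemma 7.** For all sufficiently small $\eta$, no finite-gain filter of order zero passifies $K_\eta$.

**Proof:** Suppose that such filters exist for a sequence $\eta\to0$. Their gains need not be bounded along the sequence.

*Step 1: storage functions that can be mixed.* For fixed $\eta$, let $R(a,x)$ be the infimum of $\int u_ah$ over histories ending at $x$. It is concave in $a$. By (1), (2), controllability and finite gain, $c_\eta|x|^2\le R\le C_\eta|x|^2$.

Because the filter has no memory, along every trajectory
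$$R(a,x(t))\le R(a,x(0))+\int_0^tu_ah.$$
Since $u_a$ is affine in $a$, the mixture $\lambda R(a,\cdot)+(1-\lambda)R(a',\cdot)$ is nonincreasing along free motions of $\lambda a+(1-\lambda)a'$, for $0\le\lambda\le1$.

Apply a translation-invariant mean on the bounded functions on $\mathbb R$ to $t\mapsto e^{-2t}R(a,e^tx)$. This preserves the bounds, concavity and the property of mixtures, and makes $R$ positively homogeneous of degree two in $x$.

Now undo the shift $s\mapsto s+\eta$, as in Lemma 2. We obtain functions $R_\eta$ on $Z_\eta\times\mathbb R^3$ that are concave in $a$, homogeneous in $x$, and positive for $x\ne0$. Their mixtures grow by at most $e^{2\eta t}$ along the corresponding free motions.

Put $x^0=(0,1,0)$ and normalize by $\sum_iR_\eta(q_i,x^0)=1$. Along a nonprincipal ultrafilter, define
$$V_i(x)=\lim R_\eta(q_i,x)\in[0,\infty],\qquad\nu_i=V_i(x^0).$$
Then $\sum_i\nu_i=1$.

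*Step 2: comparison with the oscillator energy.* For $i=1,2,3$, each $b=\lambda q_i+(1-\lambda)q_{i+1}$ factors as $(s+p)(s^2+\tau)$. Put
$$U_b=\lambda V_i+(1-\lambda)V_{i+1},\qquad\nu_b=U_b(x^0),$$
$$E_b(x)=\frac{(y''+py')^2+\tau(y'+py)^2}{p^2+\tau}.$$
Along free motions of $b$, $U_b$ is nonincreasing, $E_b$ is constant, and $y''+\tau y$ decays as $e^{-pt}$. Let $\Sigma_\tau$ be the plane $y''+\tau y=0$. We claim that
$$U_b\ge\nu_bE_b\ \text{ everywhere, with equality on }\Sigma_\tau.\tag{6}$$

On $\Sigma_\tau$ the nonzero motions are periodic and pass through $E_b^{1/2}x^0$. This proves the equality.

For the inequality we may assume $E_b(x)=1$. The motion from $x$ converges exponentially to a periodic motion through $x^0$. It therefore comes within $\eta^5$ of $x^0$ at some time $t_\eta=O(\log(1/\eta))$.

From there we steer exactly to $x^0$ in one period $T$, using coefficients $b+\Delta(t)$. At the periodic motion $\bar x$, the derivative of the endpoint with respect to $\Delta$ is
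$$\Delta\mapsto-\int_0^Te^{(T-t)A_b}B\,\Delta(t)\bar x(t)\,dt.$$
This map is onto, because $(A_b,B)$ is controllable and $\bar x$ never vanishes. It remains onto on the step functions of a sufficiently fine fixed partition. The implicit function theorem supplies such a step function with $|\Delta|=O(\eta^5)$.

On each step, use the mixture of $R_\eta(q_i+\Delta,\cdot)$ and $R_\eta(q_{i+1}+\Delta,\cdot)$. The function $R_\eta(\cdot,x)$ is nonnegative and concave on a ball of radius $\eta^4$ about each $q_l$, so
$$|R_\eta(q_l+\Delta,x)-R_\eta(q_l,x)|\le|\Delta|\,\eta^{-4}R_\eta(q_l,x).$$
Each of the boundedly many changes of mixture thus costs a factor $1+O(\eta)$. The motions cost at most $e^{2\eta(t_\eta+T)}$, which tends to $1$. In the limit $U_b(x^0)\le U_b(x)$, proving (6).

*Step 3: the outer edges.* On $[q_1,q_2]$ and on $[q_3,q_4]$, $p$ is fixed and $\tau$ is an affine coordinate. On either edge write $\nu_b=\alpha(p^2+\tau)+\beta$. With $\xi_1=y'+py$ and $\xi_2=y''+py'$,
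$$\nu_bE_b=\alpha(\xi_2^2+\tau\xi_1^2)+\beta\xi_1^2+\beta\,\frac{\xi_2^2-p^2\xi_1^2}{p^2+\tau}.\tag{7}$$
Fix an interior value $\tau_0$ and $x\in\Sigma_{\tau_0}$. By (6), $U_b(x)$ is a finite affine function of $\tau$ that dominates (7) and touches it at $\tau_0$. Comparing second derivatives gives $\beta(\xi_2^2-p^2\xi_1^2)\le0$. On $\Sigma_{\tau_0}$ the pair $(\xi_1,\xi_2)$ takes all values, so $\beta=0$.

Now (7) is also affine in $\tau$, so it coincides with $U_b(x)$ on the whole edge. Thus
$$V_2=\nu_2E_{q_2}\text{ on }\Sigma_\tau\ \ (1<\tau<2),\qquad V_3=\nu_3E_{q_3}\text{ on }\Sigma_\tau\ \ (2<\tau<3),\tag{8}$$
and $\nu_1=\frac56\nu_2$, $\nu_4=\frac43\nu_3$.

*Step 4: the middle edge.* Let $x^w=(0,1,w)$ with $w>0$ small. Run $q_2$ backwards from $x^w$ for three quarters of the period $\sqrt2\pi$. At the resulting point $y=2^{-1/2}+O(w)$ and $0<y''+2y=O(w)$. This point lies on some $\Sigma_\tau$ with $1<\tau<2$.

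Running $q_3$ backwards for a quarter period gives instead $y=-2^{-1/2}+O(w)$, and a point on some $\Sigma_\tau$ with $2<\tau<3$. By (8) and monotonicity, $V_i(x^w)\le\nu_iE_{q_i}(x^w)$ for $i=2,3$.

Apply (6) to $b=(q_2+q_3)/2$:
$$(\nu_2+\nu_3)E_b(x^w)\le\nu_2E_{q_2}(x^w)+\nu_3E_{q_3}(x^w).$$
On this edge $E(x^w)=1+\frac{2p}{p^2+2}w+O(w^2)$. The coefficient of $w$ is $2/3$ for $p=1$ and $p=2$, but $12/17>2/3$ for $p=3/2$. Hence $\nu_2=\nu_3=0$. Then $\nu_1=\nu_4=0$ as well, contradicting $\sum\nu_i=1$. ∎

For Theorem 4(b), let $x=(x_1,x_2,w)\in\mathbb R^{2+d}$ and $\theta\in[-d,d]^d$. Let $A^0(\theta)$ be the matrix of
$$\dot x_1=-x_2-\eta^4\theta^Tw,\qquad\dot x_2=x_1,\qquad\dot w=-w+(x_1+x_2)\theta.\tag{9}$$
Put $A(\theta)=A^0(\theta)-\eta^5I$.

**Lemma 8.** For small $\eta>0$, the $d$-dimensional family $\{sI-A(\theta)\}$ has an admissible function with positive rate, and no filter of order $k<d$ passifies it.

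**Proof:** *The admissible function.* Put $\xi=w-x_2\theta$ and
$$Q(\theta,x)=x_1^2+(1+\eta^4|\theta|^2)x_2^2+\eta^2|\xi|^2.$$
Along (9) we have $\dot\xi=-\xi$ and
$$\dot Q=-2\eta^4x_1\theta^T\xi-2\eta^2|\xi|^2\le\tfrac12\eta^6|\theta|^2Q.$$
Hence $\dot Q\le-\eta^5Q$ along $A(\theta)$ for small $\eta$. For fixed $x$, the first two derivatives of $Q$ in $\theta$ are $O(\eta)Q$. The function $W=(2d^3-|\theta|^2)Q$ therefore has Hessian $(-2I+O(\eta))Q$ in $\theta$. It is admissible for small $\eta$.

*An amplifying cycle.* Let $|\theta|=1$ and start (9) at $x^0=(0,1,0)$. Then $w=\varphi(t)\theta$, and the scalar functions $x_1,x_2,\varphi$ do not depend on $\theta$. For $\eta=0$,
$$x_1=-\sin t,\qquad x_2=\cos t,\qquad\varphi=\cos t-e^{-t}.$$
This $\varphi$ is strictly concave on $[0,\pi/2]$, and is positive between $0$ and a simple zero $t_0\in(0,\pi/2)$. For small $\eta$ there is thus a zero $T$ near $t_0$. At that time $w=0$ and
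$$x_1^2+x_2^2=1+2\eta^4\int_0^{t_0}(\cos t-e^{-t})\sin t\,dt+O(\eta^8),$$
where the integral is positive.

Next, $A^0(0)$ keeps $w=0$ and rotates the state onto the ray of $x^0$ in time less than $2\pi$. The damping in $A(\theta)$ contributes only a factor $1-O(\eta^5)$. So these two stages take $x^0$ to $\Lambda x^0$ with $\Lambda>1$. The state between the stages is the same for all unit vectors $\theta$.

*The filter confuses two parameters.* Suppose a filter of order $k<d$ passifies the family. For a reachable pair $\zeta=(x,z)$, let $R(\theta,\zeta)$ be the infimum of $\int u_\theta^Th$ over histories ending at $\zeta$. Let $\mathcal P$ consist of the $2d$ points $\pm d\,e_i$, where the $e_i$ are the coordinate vectors. Let $\Psi(\zeta)$ be the average of $R(p,\zeta)$ over $p\in\mathcal P$. By (1) and (2),
$$c|x|^2\le\Psi(\zeta)<\infty.\tag{10}$$

Start at a reachable $\zeta=(\lambda x^0,z)$ with $\lambda>0$. The filter state after the first stage is a continuous map from the sphere $|\theta|=1$ to $\mathbb R^k$. Since $k\le d-1$, the Borsuk–Ulam theorem gives $\theta$ such that $\theta$ and $-\theta$ lead to the same pair $\zeta'$.

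On each of these two arcs, $R(p,\zeta')\le R(p,\zeta)+\int u_p^Th$. The weights
$$\pi_\pm(p)=\frac1{2d}\Big(1\pm\frac{\theta^Tp}d\Big),\qquad p\in\mathcal P,$$
are probability vectors with means $\pm\theta$. Hence $\sum_p\pi_\pm(p)u_p=0$ on the corresponding arc, and
$$\sum_p\pi_\pm(p)R(p,\zeta')\le\sum_p\pi_\pm(p)R(p,\zeta).$$
The average of $\pi_+$ and $\pi_-$ is uniform, so $\Psi(\zeta')\le\Psi(\zeta)$. The uniform weights have mean zero, so the second stage does not increase $\Psi$ either.

Repeating the cycle makes $|x|$ tend to infinity while $\Psi$ stays bounded. This contradicts (10). ∎

We can now assemble the theorems.

- **Theorem 2.** Necessity is Lemma 3. For sufficiency, compactness gives $\sigma'>\sigma$ such that all roots lie in $\operatorname{Re}s<-\sigma'$. Apply Lemma 2 with rate $\sigma'$, then Lemmas 4 and 5, and write $V=\frac12x^TP(b)x$.
- **Theorem 3.** Use $K_\eta$ with $\eta$ small enough for Lemmas 6 and 7.
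- **Theorem 4.** Part (a) follows from Lemmas 3–5, and part (b) from Lemmas 4, 5 and 8.

## 4. DISCUSSIONS AND EXAMPLES

**Example 1 (interval polynomials).** A monic Hurwitz interval family with $d$ uncertain coefficients is passified by a filter of order $d$, whatever its degree. If the leading coefficient also ranges over a positive interval, divide each member by that coefficient. The result is a compact convex monic family, and each input is only rescaled by a positive factor. So order at most $n$ suffices. In particular, this covers all the counterexamples in [4,5].

**Example 2 (output-error identification).** Let $K$ be as in Theorem 2, and consider
$$a(D)y=\phi(t)^T\vartheta,\qquad\dot\vartheta=-\phi(t)h.$$
Here $a\in K$ is unknown, $\vartheta$ is the parameter error, and $h$ is given by (3). As for a numerator of degree $n$, we assume that $y,\dots,y^{(n)}$ are available. Suppose $\phi$ is bounded and piecewise continuous, with $\int_t^{t+T}\phi\phi^T\ge cI$ for all $t$.

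By (5), $\mathcal W=S_a+\frac12|\vartheta|^2$ satisfies
$$\dot{\mathcal W}\le-2\sigma S_a-\varepsilon(u_a^2+|x|^2).$$
Let $\ell=\mathcal W(t)-\mathcal W(t+T)$. On this interval $\int(S_a+u_a^2+|x|^2)\le C\ell$. By finite gain, $\vartheta$ varies there by at most $C\sqrt\ell$, and the excitation condition then gives $|\vartheta|^2\le C\ell$. Also $S_a\le C\ell$ at some point of the interval. Hence $\mathcal W(t+T)\le C\ell$, that is,
$$\mathcal W(t+T)\le\frac C{C+1}\mathcal W(t).$$
Every solution therefore converges exponentially, with constants independent of $a$ and of the initial state. This is the conclusion that a common SPR numerator would have given.

**Example 3 (stability is not enough for matrices).** Let $A(\theta)=-I+10N(\theta)$ for $|\theta|\le2$, where
$$N(\theta)=\begin{pmatrix}0&1&0\\ \theta&0&1\\ 0&-\theta&0\end{pmatrix}.$$
This classical pencil satisfies $N(\theta)^3=0$, so every eigenvalue of $A(\theta)$ is $-1$.

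If a filter passified $\{sI-A(\theta)\}$, Lemma 3 would give an admissible $W$. Concavity and positivity imply $W(\pm1,x)\le3W(\mp1,x)$. Then $M=e^{A(1)}e^{A(-1)}$ would satisfy $W(1,Mx)\le9W(1,x)$, and its spectral radius would be at most $3$. Direct multiplication gives $\operatorname{tr}M=e^{-2}(3-10^4)$, a contradiction. Thus no causal filter passifies this stable segment, and the hypothesis of Theorem 4(a) cannot be weakened to stability.

**Remark 1.** The output of (3) is $h=c_{\hat a}(D)y$, where
$$c_b(s)=\delta s^n+B^TP(b)(1,s,\dots,s^{n-1})^T$$
and the coefficients are applied after differentiation. Multiplying $y$ by $\lambda\neq0$ multiplies $z$ by $\lambda^2$, leaves $\hat a$ unchanged, and multiplies $h$ by $\lambda$. The filter therefore keeps the scale invariance of a linear numerator.

**Remark 2.** Theorem 2 bounds the number of states, not the cost of evaluating $P$. That function is prepared offline from the filter of Lemma 1, whose degree may grow as the stability margin shrinks. The online step is a concave maximization in $d$ variables.

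**Remark 3.** Sharpness of the bound $d$ is proved only for matrix families. For scalar segments no state is needed, by Theorem 1. For general scalar families and finite-gain filters, Theorem 3 shows that at least one state can be needed. We do not know the exact worst-case number in the scalar case, or whether interval families always admit a memoryless nonlinear numerator.

## 5. CONCLUSIONS

For a compact convex family of monic polynomials, Hurwitz stability is equivalent to strict passification by one nonlinear filter with as many states as there are uncertain parameters. This gives a synthesis of bounded order for all stable interval families and polytopes. Linear filters and memoryless filters of finite gain cannot achieve this, even for cubics. For convex families of polynomial matrices that admit any causal filter, the number of uncertain parameters is exactly the worst-case order.
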